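\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\RX}{\,\left]-\infty,+\infty\right]}
\newcommand{\gra}{\operatorname{gra}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Direct proofs of the splitting theorems for sets\\
with cyclically monotone two-marginal projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For a sum $c$ of two-marginal costs, Bartz, Bauschke and Wang proved that a set with cyclically monotone two-marginal projections is $c$-cyclically monotone and has explicit $c$-splitting potentials. We prove their full theorem from the definitions in three short, independent steps. The first step replaces their passage through potentials by a single summation. The other two are condensed forms of known arguments, so the simplification is modest. We remove more from the proof of their one-dimensional characterization, which turns out to need neither Rockafellar's construction nor the prior knowledge that monotone subsets of the plane are cyclically monotone. An example shows that the most natural further shortcut, deducing the potentials from $c$-cyclic monotonicity alone, is impossible without some form of the axiom of choice.
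\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 49Q22, 49N15; Secondary 03E25, 26B25, 47H05.

\noindent{\bfseries Keywords:}
$c$-splitting set, cyclically monotone, multi-marginal, optimal transport, Rockafellar's antiderivative.
}

\section{Introduction}

Multi-marginal optimal transport seeks, among the measures on $X_1\times\cdots\times X_N$ with prescribed marginals, one that optimizes the integral of a cost $c$. Under the hypotheses of Kellerer's duality theorem~\cite{Kel}, an optimal measure lives on a set where $c$ touches a sum of functions of one variable each. Such a set is called $c$-splitting, and it is always $c$-cyclically monotone. For two marginals and a real-valued cost, the converse follows from a formula of Rockafellar~\cite{Roc66}, extended to general costs in~\cite{Rochet,Rus}; see~\cite{BBW,DKW} for the history and~\cite{ASW} for an approach through systems of linear inequalities. For more marginals, Griessler~\cite{Gri} obtained the converse for nonnegative continuous costs on Polish spaces. He used linear programming and compactness, which yield no formula.

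Bartz, Bauschke and Wang~\cite[Theorem~2.7]{BBW} gave a formula when
\begin{equation}\label{cost}
c(x_1,\ldots,x_N)=\sum_{i<j}c_{i,j}(x_i,x_j)
\end{equation}
and all two-marginal projections of the set are cyclically monotone. They quote the two-marginal theorem, add up Young--Fenchel inequalities to obtain potentials, and then recover $c$-cyclic monotonicity from the potentials by a separate lemma. The result is restated in the survey~\cite[Section~2.2.3]{DKW}, and we know of no other proof. For the classical cost on the real line, they combine it with a necessary condition due to Carlier~\cite{Car} (see also Pass~\cite{Pas}) and arrive at a characterization~\cite[Theorem~4.2]{BBW}.

In this paper we prove both theorems in full, quoting no result on cyclic monotonicity. For the main theorem, we show that $c$-cyclic monotonicity is simply the sum of the hypotheses. This removes the lemma and gives a sharper statement, valid for each order of monotonicity separately. We stress that the gain here is limited: the remaining two steps are Rockafellar's argument and the summation of~\cite{BBW}, and we have not found an essentially simpler replacement for either. For the one-dimensional theorem the gain is larger. One identity and one integration replace Rockafellar's construction, the appeal to~\cite[Theorem~22.18]{BC}, and the auxiliary results \cite[Facts~3.2 and~3.3, Lemma~4.1]{BBW}.

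The paper proceeds as follows. We fix notation below and prove the main theorem in Section~2. Section~3, which is not used in either proof, explains why the potentials cannot be constructed from $c$-cyclic monotonicity alone. Section~4 treats one-dimensional marginals.

We fix $N\geq2$, nonempty sets $X_1,\ldots,X_N$ with product $X$, and functions $c_{i,j}:X_i\times X_j\to\RR$ for $1\leq i<j\leq N$. The cost $c$ is always~\eqref{cost}. We write $P_{i,j}(x)=(x_i,x_j)$ and $\Gamma_{i,j}=P_{i,j}(\Gamma)$ for $\Gamma\subseteq X$. Let $d:Y\times Z\to\RR$, and let $f:Y\to\RX$ be \emph{proper}, that is, finite somewhere. Its $d$-conjugate is
\begin{equation}\label{conj}
f^d(z)=\sup_{y\in Y}\big(d(y,z)-f(y)\big)\in\RX.
\end{equation}
The graph $\gra(\partial_d f)$ of its $d$-subdifferential consists of the pairs $(y,z)$ such that
\begin{equation}\label{subdiff}
f(y)+d(y',z)-d(y,z)\leq f(y')\qquad\text{for all }y'\in Y,
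\end{equation}
in other words, such that $y$ attains the supremum in~\eqref{conj}. When $d$ is multiplication on $\RR\times\RR$, we write $f^*$ and $\partial f$. As in~\cite{BBW}, our signs correspond to maximizing the total cost.

\section{Sets with cyclically monotone two-marginal projections and their $c$-splitting tuples}

We first recall the notions that appear in the theorem.

\begin{definition}
A set $\Gamma\subseteq X$ is $n$-$c$-monotone if
\begin{equation}\label{cm}
\sum_{k=1}^n c\big(x_1^{\sigma_1(k)},\ldots,x_N^{\sigma_N(k)}\big)\leq\sum_{k=1}^n c(x^k)
\end{equation}
whenever $x^1,\ldots,x^n\in\Gamma$ and $\sigma_1,\ldots,\sigma_N$ are permutations of $\{1,\ldots,n\}$. It is $c$-monotone if this holds for $n=2$, and $c$-cyclically monotone if it holds for all $n$. Functions $u_i:X_i\to\RX$ form a $c$-splitting tuple of $\Gamma$ if
\begin{equation}\label{split}
c(x)\leq\sum_{i=1}^N u_i(x_i)\qquad\text{for all }x\in X,
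\end{equation}
with equality on $\Gamma$.
\end{definition}

\begin{definition}
Let $d:Y\times Z\to\RR$, $G\subseteq Y\times Z$ and $s,y\in Y$. A chain from $s$ to $y$ is a list $(y^1,z^1),\ldots,(y^n,z^n)$ in $G$ with $n\geq1$ and $y^1=s$, together with the endpoint $y^{n+1}=y$. Its gain is
\[
\sum_{k=1}^n\big(d(y^{k+1},z^k)-d(y^k,z^k)\big).
\]
Rockafellar's function $R_{[d,G,s]}(y)$ is the supremum of the gains of all chains from $s$ to $y$.
\end{definition}

The following statement contains every assertion of~\cite[Theorem~2.7]{BBW}.

\begin{theorem}\label{main}
Let $\Gamma\subseteq X$.
\begin{enumerate}
\item If every $\Gamma_{i,j}$ is $n$-$c_{i,j}$-monotone, then $\Gamma$ is $n$-$c$-monotone. Hence, if every $\Gamma_{i,j}$ is $c_{i,j}$-cyclically monotone, then $\Gamma$ is $c$-cyclically monotone.
\item If every $\Gamma_{i,j}$ is $c_{i,j}$-cyclically monotone and $s\in\Gamma$, then the functions $f_{i,j}=R_{[c_{i,j},\Gamma_{i,j},s_i]}$ are proper and satisfy
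\begin{equation}\label{anti}
\Gamma_{i,j}\subseteq\gra(\partial_{c_{i,j}}f_{i,j})\qquad\text{for all }i<j.
\end{equation}
\item For any proper functions $f_{i,j}:X_i\to\RX$, the functions
\begin{equation}\label{u}
u_i=\sum_{k>i}f_{i,k}+\sum_{k<i}f_{k,i}^{c_{k,i}}
\end{equation}
satisfy~\eqref{split}, with equality exactly on
\[
E=\bigcap_{i<j}P_{i,j}^{-1}\big(\gra(\partial_{c_{i,j}}f_{i,j})\big).
\]
In particular, they form a $c$-splitting tuple of $\Gamma$ whenever~\eqref{anti} holds. If the inclusions~\eqref{anti} are equalities and $\Gamma=\bigcap_{i<j}P_{i,j}^{-1}(\Gamma_{i,j})$, then equality holds in~\eqref{split} exactly on $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Inequality~\eqref{cm} is the sum over $i<j$ of the assumed inequalities
\[
\sum_{k=1}^n c_{i,j}\big(x_i^{\sigma_i(k)},x_j^{\sigma_j(k)}\big)\leq\sum_{k=1}^n c_{i,j}(x_i^k,x_j^k).
\]

(ii): Write $d=c_{i,j}$ and $f=f_{i,j}$. The single pair $(s_i,s_j)$ gives a chain from $s_i$ to any point, so $f>-\infty$. Cyclic monotonicity, applied to a cyclic shift, gives $f(s_i)\leq0$. Thus $f$ is proper. Appending $(y,z)\in\Gamma_{i,j}$ to a chain ending at $y$, and taking $y'$ as the new endpoint, adds $d(y',z)-d(y,z)$ to its gain. Taking the supremum over the chains from $s_i$ to $y$ yields~\eqref{subdiff}.

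(iii): Grouping the terms by pairs, we have
\[
\sum_{i=1}^N u_i(x_i)-c(x)=\sum_{i<j}\Big[f_{i,j}^{c_{i,j}}(x_j)-\big(c_{i,j}(x_i,x_j)-f_{i,j}(x_i)\big)\Big].
\]
This is legitimate because neither $f_{i,j}$ nor its conjugate takes the value $-\infty$. Each bracket is the supremum~\eqref{conj} minus one of its terms. It is therefore nonnegative, and it vanishes exactly when $(x_i,x_j)\in\gra(\partial_{c_{i,j}}f_{i,j})$. Finally, \eqref{anti} says that $\Gamma\subseteq E$, and the last hypotheses give $\Gamma=E$.
\end{proof}

\begin{remark}
Step (ii) is Rockafellar's argument~\cite{Roc66}, in the form found in~\cite[Theorem~4.3]{BR}. For $N=2$, assertion (ii) is the two-marginal theorem itself, so every self-contained proof must establish it. Step (iii) is the summation of~\cite{BBW}, written as one identity that also settles the case of equality. Step (i) is where we depart from~\cite{BBW}, which reaches cyclic monotonicity through (ii), (iii) and \cite[Fact~2.3]{BBW}. That route cannot give (i) for a fixed $n$, since a set with potentials is monotone of every order.
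\end{remark}

\section{An example of a $c$-cyclically monotone set without explicit $c$-splitting potentials}

Since Theorem~\ref{main}(i) is immediate, one might hope to obtain potentials from its conclusion by a single multi-marginal construction. The existence of such a construction is posed as an open question in~\cite[Section~1]{BBW}. We show that, on arbitrary sets, none can be justified without some form of the axiom of choice, which the proof above does not use.

By a \emph{diffuse measure} we mean a finitely additive probability measure, defined on all subsets of $\NN$, that vanishes on finite sets. We write ZF for Zermelo--Fraenkel set theory and DC for the axiom of dependent choice. The following result is due to Solovay and Pincus; see~\cite{Pin,PS}.

\begin{fact}\label{pincus}
If ZF is consistent, then the existence of a diffuse measure is not provable in ZF+DC.
\end{fact}

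\begin{example}\label{ex}
Let $N=3$, and let each $X_i$ be the power set of $\NN$. Set $c_{i,j}(A,B)=-1$ if $A\cap B$ is infinite, and $c_{i,j}(A,B)=0$ otherwise. Let $\Gamma$ consist of the triple $(\NN,\NN,\varnothing)$ and all ordered partitions $(A_1,A_2,A_3)$ of $\NN$, empty parts being allowed. Then, in ZF:
\begin{enumerate}
\item $\Gamma$ is $c$-cyclically monotone;
\item if $(u_1,u_2,u_3)$ is a $c$-splitting tuple of $\Gamma$, then $A\mapsto u_1(\varnothing)-u_1(A)$ is a diffuse measure.
\end{enumerate}
\end{example}

\begin{proof}
(i): Let $A^1,\ldots,A^n\in\Gamma$. Pick $p\in\NN$ outside all those intersections $A_i^k\cap A_j^l$ that are finite. For a triple $A$, let $r(A)$ be the number of its components that contain $p$. If $A=(A_1^k,A_2^l,A_3^m)$, then any two components containing $p$ have infinite intersection, so
\[
c(A)\leq-\binom{r(A)}{2}\leq1-r(A).
\]
On $\Gamma$ we have $c=1-r$. Permuting coordinates among the $n$ triples does not change the sum of the values of $r$, and~\eqref{cm} follows.

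(ii): Every set occurs in every position of some partition, so the $u_i$ are finite. Put $\mu_i(A)=u_i(\varnothing)-u_i(A)$ and $\kappa=\sum_i u_i(\varnothing)$. Then $\mu_i(\varnothing)=0$ and
\begin{equation}\label{mu}
\mu_1(A_1)+\mu_2(A_2)+\mu_3(A_3)\leq\kappa-c(A_1,A_2,A_3),
\end{equation}
with equality on $\Gamma$. In particular, the left side equals $\kappa$ on all partitions. Exchanging $A$ and $\varnothing$ in a partition with parts $A,\varnothing,\NN\setminus A$ shows that the $\mu_i$ are one function $\mu$. Comparing the partitions $(A,B,C)$ and $(A\cup B,\varnothing,C)$ shows that $\mu$ is additive. The triples $(\NN,\varnothing,\varnothing)$ and $(\NN,\NN,\varnothing)$ give $\mu(\NN)=\kappa$ and $2\kappa=\kappa+1$, so $\mu(\NN)=1$. Now~\eqref{mu} at $(\NN\setminus A,\varnothing,\varnothing)$ gives $\mu(A)\geq0$. For finite $A$, \eqref{mu} at $(\NN,A,\varnothing)$ gives $\mu(A)\leq0$.
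\end{proof}

\begin{remark}
By Fact~\ref{pincus}, if ZF is consistent, then ZF+DC does not prove that $c$-cyclically monotone sets have splitting tuples, even for $N=3$ and bounded costs of the form~\eqref{cost}. With the axiom of choice, the set in Example~\ref{ex} does split. Indeed, if $\mu$ is the $\{0,1\}$-valued measure of a free ultrafilter, the estimate in (i) shows that $u_i=\frac13-\mu$ works. The example leaves open whether there are explicit formulas for continuous costs on Polish spaces.
\end{remark}

\section{The classical cost function with one-dimensional marginals}

We now take $X_i=\RR$ and $c(x)=\sum_{i<j}x_ix_j$. A set $G\subseteq\RR^2$ is \emph{monotone} if $(a-a')(b-b')\geq0$ for all $(a,b),(a',b')\in G$. Cyclic monotonicity in $\RR^2$ refers to the cost $(a,b)\mapsto ab$.

The next result is~\cite[Theorem~4.2]{BBW}. Both devices in our proof are classical. For the exchange of coordinates, see~\cite{Car,Pas} and~\cite[Lemma~4.1]{BBW}. For the integration of a monotone relation, see~\cite[Section~24]{Roc70} and, in the case of continuous curves, \cite[Example~4.3]{BBW}. The saving comes from arranging them in a single cycle of implications, whose case $N=2$ supplies the planar result that~\cite{BBW} quotes.

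\begin{theorem}\label{line}
For $\Gamma\subseteq\RR^N$, the following are equivalent:
\begin{enumerate}
\item $\Gamma$ is $c$-cyclically monotone.
\item $\Gamma$ is $c$-monotone.
\item Every $\Gamma_{i,j}$ is cyclically monotone.
\item Every $\Gamma_{i,j}$ is monotone.
\item $\Gamma$ has a $c$-splitting tuple of proper, convex, lower semicontinuous functions.
\item Every $\Gamma_{i,j}$ lies in $\gra(\partial f_{i,j})$ for some proper, convex, lower semicontinuous $f_{i,j}$.
\end{enumerate}
For any functions as in \textup{(vi)}, a $c$-splitting tuple is given by $u_i=\sum_{k>i}f_{i,k}+\sum_{k<i}f_{k,i}^*$.
\end{theorem}

\begin{proof}
The last assertion is a case of Theorem~\ref{main}(iii). We may assume that $\Gamma\neq\varnothing$, since the empty set then inherits all six properties from $\{0\}$. The implication (i)$\Rightarrow$(ii) holds by definition.

(ii)$\Rightarrow$(iv): Let $x,y\in\Gamma$. Their coordinatewise maximum $x\vee y$ and minimum $x\wedge y$ arise from $x$ and $y$ by exchanging coordinates. Expanding pair by pair, we obtain
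\[
0\geq c(x\vee y)+c(x\wedge y)-c(x)-c(y)=\sum_{i<j}\max\big\{0,-(x_i-y_i)(x_j-y_j)\big\}.
\]
Hence every summand vanishes.

(iv)$\Rightarrow$(vi): Write $G=\Gamma_{i,j}$, fix $(a_0,b_0)\in G$, and set
\[
m(t)=\sup\{b\mid (a,b)\in G,\ a<t\}\in[-\infty,+\infty].
\]
Then $m$ is nondecreasing. Since $G$ is monotone, every $(a,b)\in G$ satisfies
\begin{equation}\label{cross}
m(t)\leq b\ \text{ for }t\leq a,\qquad m(t)\geq b\ \text{ for }t>a.
\end{equation}
Let $m_n$ be $m$ truncated to $[b_0-n,b_0+n]$. The functions $f_n(x)=\int_{a_0}^x m_n(t)\,dt$ are convex and continuous, and they are nondecreasing in $n$ by~\eqref{cross} at $(a_0,b_0)$. Their limit $f_{i,j}:\RR\to\RX$ is therefore convex and lower semicontinuous, and it vanishes at $a_0$. If $(a,b)\in G$ and $n\geq|b-b_0|$, then $m_n$ also satisfies~\eqref{cross}, so
\[
f_n(a)+b(x-a)\leq f_n(x)\qquad\text{for all }x\in\RR.
\]
Letting $n\to\infty$ gives $(a,b)\in\gra(\partial f_{i,j})$.

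(vi)$\Rightarrow$(v): The functions $u_i$ in the statement form a splitting tuple and are sums of convex, lower semicontinuous functions. They are proper because $\sum_i u_i(x_i)=c(x)$ is finite for $x\in\Gamma$.

(v)$\Rightarrow$(i): By~\eqref{split}, the left side of~\eqref{cm} is at most $\sum_i\sum_k u_i(x_i^{\sigma_i(k)})=\sum_i\sum_k u_i(x_i^k)$, which equals the right side.

Thus (i), (ii), (iv), (v) and (vi) are equivalent for every $N\geq2$. The case $N=2$ of (i)$\Leftrightarrow$(iv), applied to each $\Gamma_{i,j}$, is (iii)$\Leftrightarrow$(iv).
\end{proof}

\begin{remark}
The other two classical costs of~\cite{BBW} are
\[
\tfrac12\Big(\sum_i x_i\Big)^2=c(x)+\tfrac12\sum_i x_i^2
\quad\text{and}\quad
-\tfrac12\sum_{i<j}(x_i-x_j)^2=c(x)-\tfrac{N-1}{2}\sum_i x_i^2.
\]
The added terms cancel in~\eqref{cm}, so Theorem~\ref{line} carries over once the same terms are added to the $u_i$. For the second cost, convexity in (v) must refer to the functions before this addition: if $N=2$ and $\Gamma=\{0\}\times\RR$, then the second potential is necessarily $-\frac12x_2^2$ plus a constant.
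\end{remark}

\end{document}
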